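# LFW: How long a window does limited memory Frank-Wolfe need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited memory Frank-Wolfe (LFW) makes one linear optimization call per iteration and then searches over the current iterate and the $k$ most recent answers. Ding, Fan and Udell proposed it as a way around the requirement $k\ge r_\star$ of their $k$FW algorithm, where $r_\star$ is the sparsity of the solution. We show that the window can replace their $k$-best oracle, but cannot remove this requirement. On spectrahedra and nuclear norm balls, LFW converges linearly under strict complementarity as soon as $k\ge r_\star$. It uses one eigenvector per iteration, needs no quadratic growth, and the threshold $r_\star$ is exact. On polytopes, no function of the dimension $d$ of the optimal face is a sufficient window, already for $d=2$ and a quadratic objective. If the solution is well centered in its face, a window exponential in $d$ suffices. An exponential window is necessary even on the hypercube, and even with the $k$-best oracle added.

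## 1 Introduction

This paper concerns the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega. \tag{1}$$
Here $\Omega$ is a compact convex subset of a Euclidean space $\mathbf E$ with diameter $D$, and $f:\mathbf E\to\mathbb R$ is convex and $L$-smooth.

**Frank-Wolfe and $k$FW.** The Frank-Wolfe method (FW) alternates a linear optimization oracle (LOO) with a line search. Its error can decay as slowly as $1/t$. The $k$FW method of [DFU20] strengthens both steps: it computes the $k$ best directions ($k$LOO) and searches over all of them ($k$DS). Under strict complementarity, quadratic growth and $k\ge r_\star$, it terminates on polytopes and group norm balls, and converges linearly on spectrahedra and nuclear norm balls.

This has two costs. On matrix sets, every iteration computes at least $r_\star$ eigenvectors. On polytopes, $r_\star$ counts the vertices of the optimal face, and can far exceed the dimension $d$ of that face.

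**Memory in place of a stronger oracle.** Ding, Fan and Udell also tested two sliding window methods. LFW searches over the last $k$ LOO answers, and L$k$FW adds the current $k$LOO output to that window. Both succeeded with $k=d+1$ on a hypercube. Their paper closes with the expectation that such a window works when $r_\star\gg d$, but gives no guarantee for either method. Two questions arise:

1. Can the window replace the $k$LOO?
2. Can the window lower the threshold from $r_\star$ to the dimension $d$?

We answer the first positively for all four of their constraint sets, and the second negatively. Table 1 gives the details.

*Table 1. Window lengths for LFW. The parameters are defined in Section 3.1. No positive result assumes quadratic growth.*

| Constraint set | Sufficient $k$ | Convergence | Insufficient $k$ |
|---|---|---|---|
| Spectrahedron, nuclear norm ball | $r_\star$ | linear (Thm. 2) | $r_\star-1$ (Prop. 3) |
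| Group norm ball | $r_\star$ | finite (Thm. 4) | $r_\star-1$ (Prop. 3) |
| Polytope | $\min\{r_\star,(2\alpha+1)^d\}$ | finite (Thm. 4) | $r_\star/2$, with $d=2$ (Thm. 6) |
| Hypercube | $2^d$ | finite (Thm. 4) | $2^{cd}$, also for L$k$FW (Thm. 7) |
| Any set satisfying (6) | $(12\alpha+1)^d\,O(\log(2+L/\nu))$ | linear (Thm. 5) | $2^{cd}$ (Thm. 7) |

**Our key insight: a stalled window freezes the gradient.** If $k$ consecutive steps make little progress, the gradient barely moves. Old eigenvectors then lie close to the current bottom eigenspace, which has dimension $r_\star$. The spectral search forces each new eigenvector away from the *span* of the window, so a stall cannot outlast $r_\star$ steps. On a polytope, the search only forces the new vertex out of a *halfspace* containing the window. That can go on for exponentially many steps, long enough for the useful vertices to be forgotten.

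**Paper organization.** Section 2 defines the algorithm. Section 3 states the guarantees and counterexamples. Section 4 discusses related work. The longer proofs are in the appendix.

**Notation.** Unmarked norms are Euclidean, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. For the iterate $x_t$, its LOO answer $v_t$ and a minimizer $x_\star$, we write
$$y_t=\nabla f(x_t),\qquad y_\star=\nabla f(x_\star),\qquad h_t=f(x_t)-f(x_\star),\qquad g_t=\langle y_t,x_t-v_t\rangle .$$

## 2 Limited memory subproblems for polytopes and beyond

**Algorithm 1 (LFW with window $k$).** Choose $x_0\in\Omega$. For $t=0,1,\dots$:

1. *LOO.* Compute an extreme point $v_t$ minimizing $\langle y_t,\cdot\rangle$ over $\Omega$.
2. *$k$DS.* Let $x_{t+1}$ minimize $f$ over $S_t=\operatorname{conv}(\{x_t\}\cup W_t)$.

Ties are broken arbitrarily. The set $W_t$ is built from the answers $v_s$ with $s\ge0$ and $t-k<s\le t$, using the searches of [DFU20].

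- *Polytope or general set.* $W_t$ consists of these $v_s$.
- *Unit group norm ball ($\ell_2$ base norm).* Each $v_s$ is supported on one group. $W_t$ is the part of $\Omega$ supported on these groups.
- *Spectrahedron $\{X\succeq0:\operatorname{tr}X=1\}$.* Here $v_s=w_sw_s^\top$, and $W_t=\{ww^\top: w\in\operatorname{span}(w_s),\ \|w\|=1\}$.
- *Unit nuclear norm ball.* Here $v_s=a_sb_s^\top$ with unit vectors $a_s,b_s$, and $W_t=\{ab^\top: a\in\operatorname{span}(a_s),\ b\in\operatorname{span}(b_s),\ \|a\|\|b\|\le1\}$.

On the matrix sets, the search has $O(k^2)$ variables. If $f(X)=\varphi(\mathcal AX)+\langle C,X\rangle$, the method needs the iterate only through $\mathcal AX_t$ and $\langle C,X_t\rangle$. It is therefore compatible with the sketching of [YUTC17].

On a polytope, L$k$FW adds to $W_t$ the $k$ vertices with the smallest values of $\langle y_t,\cdot\rangle$.

**Lemma 1.** *The errors $h_t$ are nonincreasing, and*
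$$\langle y_t,x-v_t\rangle\ge g_t\quad\text{for all }x\in S_{t-1},\ t\ge 1, \tag{2}$$
$$0\le\langle y_t,x_\star-v_t\rangle\le g_t-h_t, \tag{3}$$
$$\|y_t-y_\star\|^2\le2Lh_t,\qquad \|y_t-y_s\|^2\le2L(t-s)(h_s-h_t)\quad(s\le t). \tag{4}$$
*Moreover, $h_t\le 2LD^2/(t+2)$ for $t\ge1$.*

*Proof.* Inequality (2) is the optimality condition for $x_t$ on $S_{t-1}$. Inequality (3) follows from the choice of $v_t$ and convexity. For (4), recall that
$$\|\nabla f(x)-\nabla f(x')\|^2\le 2L\big[f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\big].$$
Apply this to $(x,x')=(x_t,x_\star)$ and to $(x_i,x_{i+1})$. In both cases the inner product is nonnegative. Summing over $i$ with Cauchy–Schwarz gives the second bound. Finally, $S_t$ contains $[x_t,v_t]$, which gives monotonicity and the usual FW rate [Jag13]. ∎

## 3 Theoretical guarantees

### 3.1 Analytical conditions

The smoothness inequality above shows that $y_\star$ is the same at every minimizer. The **optimal face** is $F=\arg\min_\Omega\langle y_\star,\cdot\rangle$, and $d=\dim F$. We assume $F\ne\Omega$ throughout.

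**Sparsity $r_\star$ and gap $\delta$.**

- *Polytope.* $r_\star$ is the number of vertices of $F$. The gap $\delta$ is the least value of $\langle y_\star,v-x_\star\rangle$ over the other vertices.
- *Spectrahedron.* $r_\star$ is the multiplicity of the smallest eigenvalue of $y_\star$, and $\delta$ is the gap to the next eigenvalue.
- *Nuclear or group norm ball.* $r_\star$ is the multiplicity of the largest singular value, or group norm, of $y_\star$. The gap $\delta$ is measured to the next value, which is taken as zero if there is none.

**Strict complementarity** means that some minimizer $x_\star$ lies in the relative interior of $F$. On the four sets above this is implied by the condition of [DFU20], but we do not require uniqueness. On the matrix sets it says $\operatorname{rank}x_\star=r_\star$, and on the group norm ball it says that $x_\star$ has $r_\star$ nonzero groups. We let $\sigma$ be the smallest nonzero singular value, or group norm, of $x_\star$.

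**Quadratic growth** means that $f(x)-f(x_\star)\ge\gamma\|x-x_\star\|^2$ on $\Omega$ for some $\gamma>0$. It appears only in our negative results.

**Asymmetry.** Under strict complementarity, $B=(F-x_\star)\cap(x_\star-F)$ is the unit ball of a norm $\|\cdot\|_B$ on $\operatorname{span}(F-x_\star)$. Put $\alpha=\max_{x\in F}\|x-x_\star\|_B$. Thus $\alpha\le1$ if $F$ is symmetric about $x_\star$. For $q\in B$ we have $\langle y_t,x_\star\pm q-v_t\rangle\ge0$, so (3) gives
$$|\langle y_t,q\rangle|\le g_t\|q\|_B\quad\text{for all }q\in\operatorname{span}(F-x_\star). \tag{5}$$

### 3.2 Guarantees for LFW

Our main positive result is proved in Appendix A.

**Theorem 2.** *Let $\Omega$ be the spectrahedron or the unit nuclear norm ball, and let $k\ge r_\star$. Put $p=r_\star/(k+1-r_\star)$ and $T=\lceil64L^2D^2/\delta^2\rceil$.*

*(a) Under strict complementarity, for every $t\ge T$,*
$$h_{t+k}\le\Big(1+\frac{\delta\,(\sigma/36)^p}{576\,k(k+1)\,L}\Big)^{-1}h_t .$$

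*(b) With or without strict complementarity, $h_t=O\big(t^{-2(k+1-r_\star)/r_\star}\big)$.*

The ambient dimension does not enter the bound, and a slightly longer window removes the dependence on $\sigma$. For $k=2r_\star-1$ we have $p=1$. For $k\ge r_\star(1+\ln(36/\sigma))$ we have $(\sigma/36)^p\ge1/e$. The proof also gives the same bounds with $k$ replaced by any integer in $[r_\star,k]$, so a longer window never weakens the guarantee.

The next result adapts the classical zigzag argument [Wol70]. It shows that the threshold is exact on every instance satisfying the assumptions of [DFU20].

**Proposition 3.** *Let $\Omega$ be the spectrahedron, nuclear norm ball or group norm ball. Assume strict complementarity, quadratic growth and $k<r_\star$. If $x_0\notin F$ and $h_0<\gamma\sigma^2/4$, then $\sum_t\sqrt{h_t}=\infty$. In particular, convergence is not linear.*

*Proof.* Write $x_{t+1}=\eta_tx_t+(1-\eta_t)u_t$ with $u_t\in\operatorname{conv}W_t$. The point $u_t$ has rank, or number of groups, at most $k$. Hence $\|u_t-x_\star\|\ge\sigma$, and
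$$(1-\eta_t)\sigma\le\|x_t-x_\star\|+\|x_{t+1}-x_\star\|\le2\sqrt{h_t/\gamma}<\sigma .$$
If $\sum_t\sqrt{h_t}$ were finite, then $\prod_t\eta_t>0$. But
$$h_t\ge\langle y_\star,x_t-x_\star\rangle\ge\langle y_\star,x_0-x_\star\rangle\prod_{s<t}\eta_s,$$
which contradicts $h_t\to0$. ∎

On the other two sets, LFW terminates.

**Theorem 4.** *Let $\Omega$ be a polytope or group norm ball, and let $T=\lceil4L^2D^4/\delta^2\rceil$. If $k\ge r_\star$, then $x_{T+k}$ is optimal. On a polytope with strict complementarity, the same holds if $k\ge(2\alpha+1)^d$.*

*Proof.* For $t\ge T$, Lemma 1 gives $\|y_t-y_\star\|<\delta/D$. So $v_t$ is a vertex of $F$, or is supported on one of the $r_\star$ leading groups.

Suppose $h_{T+k}>0$. Then $g_t>0$ for $t\le T+k$, and (2) gives $v_t\notin S_{t-1}$. The $k+1$ vertices, or groups, found at times $T,\dots,T+k$ are thus distinct, so $k+1\le r_\star$.

On a polytope with strict complementarity, (2) and (5) also give $\|v_s-v_t\|_B\ge1$ for any two of these times. The sets $v_t-x_\star+\frac12B$ have disjoint interiors and lie in $(\alpha+\frac12)B$. Comparing volumes gives $k+1\le(2\alpha+1)^d$. ∎

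The packing argument extends to general atomic sets, the other direction suggested in [DFU20]. The gap is replaced by the condition
$$\langle y_\star,x-x_\star\rangle\ge\nu\operatorname{dist}(x,F)^2\quad\text{for all }x\in\Omega, \tag{6}$$
with $\nu>0$. It holds for polytopes, for the spectrahedron [DFXY20, Lemma 5], and for products of sets on which it holds.

**Theorem 5.** *Assume strict complementarity and (6). Let $q\ge0$ be an integer with $2^q\ge36L/\nu$. If $k\ge(q+1)(12\alpha+1)^d$, then for every $t\ge0$,*
$$h_{t+k}\le\Big(1-\min\Big\{\frac12,\frac{\nu^2}{2304\,kL^2}\Big\}\Big)h_t .$$

The proof is in Appendix B.

### 3.3 A limitation of LFW for polytopes

Theorem 4 confirms a weak form of the expectation of [DFU20]: for bounded asymmetry, a window independent of $r_\star$ suffices. We now show that neither the asymmetry nor the exponential dependence on $d$ can be removed.

In all the examples, $\Omega=P\times[0,2]$ for a polytope $P\subset\mathbb R^d$ with $0$ in its interior. We write points as $(u,z)$. The solution is $x_\star=0$ and the optimal face is $P\times\{0\}$. Strict complementarity and quadratic growth hold, and the algorithm starts with an empty window.

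**Theorem 6.** *Let $f(u,z)=\frac12\|u\|^2+z$ on $\mathbb R^2\times\mathbb R$. For every $k\ge2$, there are a polygon $P$ with $2k$ vertices and a starting point for which LFW with window $k$ has $h_t=\Theta(1/t)$.*

**Theorem 7.** *Let $P=[-1,1]^d$, so that $\Omega$ is a hypercube and $x_\star$ is the center of a facet. For every $k\ge3$, each of the following holds for some smooth, strongly convex $f$ and some starting point.*

*(a) $d=O(\log k)$. The methods FW, $k$FW, LFW and L$k$FW all produce the same iterates, and $h_t=\Theta(1/t)$.*

*(b) $d=O(\log^3k)$. Near $x_\star$, the objective agrees with a function of condition number $O(\log^2k)$, and LFW has $h_t=\Theta(1/t)$.*

In part (a), exponentially many best vertices and exponentially many remembered vertices together gain nothing over line search. That objective is badly conditioned. Part (b) shows that good conditioning at the solution still does not make a polynomial window sufficient. The proofs are in Appendices C and D.

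## 4 Conclusion and discussion

A window of $r_\star$ ordinary LOO answers recovers the finite or linear convergence of $k$FW on all four constraint sets, under weaker assumptions. It does not in general reduce $r_\star$ to the dimension of the optimal face.

**Related work and comparison.** The spectral search originates in [HR00]. The linear rates for it in [DFXY20, DFU20], and for spectral bundle methods in [DG23], use at least $r_\star$ new eigenvectors per iteration. The case $k=r_\star=1$ of Theorem 2(a) is essentially due to Garber [Gar19].

For higher rank, [Gar25] obtains a linear rate in expectation with three eigenvector computations per iteration, and [QWZ26] uses a nonconvex oracle. Both assume quadratic growth and strict complementarity. The method of [Gar26] uses logarithmically many eigenvector computations per iteration and needs neither complementarity nor a burn-in, so its guarantee is not implied by ours. Theorem 2 differs from these in needing one eigenvector per iteration, $r_\star$ stored vectors, and no growth condition.

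On polytopes, restricted simplicial decomposition terminates with $d+1$ retained vertices when the minimizer is unique [HLV85]. It discards vertices by weight, so Theorems 6 and 7 separate discarding by weight from discarding by age. Methods that retain the active atoms are analyzed in [ZGU18, Gar20], and in [BCFW21] for optimal faces with finitely many atoms. The localization methods of [HWP26] converge linearly on any compact convex set, at a rate that depends on the ambient dimension.

Several tools are borrowed. Lemma 8 is a determinant argument of the kind used in [APS11]. Building an objective from a prescribed trajectory follows [THG17]. Theorem 7(a) uses set designs as in [NW94], and its many shallow cuts recall the exponential example for Kelley's method [Nes04, §3.3.2]. Theorem 7(b) uses the fact that order comparisons can be represented with inverse logarithmic margin [FSSS03].

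**Future work.** Our analysis assumes exact subproblem solutions. We do not know whether Theorem 2(b) can be improved to a linear rate. The objectives in Theorem 7 are not quadratic, so the window needed for Euclidean projection onto the hypercube, the instance tested in [DFU20], remains open.

## A Proof of Theorem 2

Write $r=r_\star$. We need a quantitative form of linear dependence.

**Lemma 8.** *Let $u_0,\dots,u_k$ lie in the unit ball of an $r$-dimensional space, with $k\ge r$, and let $0<\epsilon\le1$. There are an index $j$ and coefficients $(c_s)_{s<j}$ with*
$$\Big\|u_j-\sum_{s<j}c_su_s\Big\|^2\le\epsilon,\qquad 1+\sum_{s<j}c_s^2\le3(3/\epsilon)^{r/(k+1-r)} .$$

*Proof.* Put $\theta=r/(k+1)$ and $\tau=(\epsilon/3)^{1/(1-\theta)}\le1$. Consider the vectors $(u_s/\sqrt\tau,e_s)$, where the $e_s$ are standard basis vectors. Their Gram matrix is $I+G/\tau$, where $G$ has rank at most $r$ and trace at most $k+1$. Its determinant is at most $(1+1/(\theta\tau))^r$.

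By Gram–Schmidt, the determinant equals the product over $j$ of
$$\min_c\Big\{\tau^{-1}\Big\|u_j-\sum_{s<j}c_su_s\Big\|^2+1+\sum_{s<j}c_s^2\Big\}.$$
Some factor is therefore at most $(2/(\theta\tau))^\theta\le3\tau^{-\theta}$. This gives both bounds. ∎

**A common description of the two sets.** On the spectrahedron, let $M(y)=y-\lambda_{\min}(y)I$. On the nuclear norm ball, let
$$M(y)=\sigma_1(y)I+\begin{bmatrix}0&y\\y^\top&0\end{bmatrix},\qquad w_t=\frac1{\sqrt2}\begin{bmatrix}a_t\\b_t\end{bmatrix}.$$
Put $M_t=M(y_t)$. In both cases the following hold.

- **(M1)** $M_t\succeq0$, $M_tw_t=0$, and $\|M(y)-M(y')\|_{\rm op}\le2\|y-y'\|$.
- **(M2)** $M(y_\star)$ has $r$ zero eigenvalues, and its other eigenvalues are at least $\delta$.
- **(M3)** $w^\top M_tw\ge g_t\|w\|^2$ for all $w\in\operatorname{span}\{w_s:\max(0,t-k)\le s<t\}$.
- **(M4)** Under strict complementarity, the $r$ smallest eigenvalues of $M_t$ are at most $g_t/\sigma$.

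The first two follow from the definitions. For (M3), take a unit vector $w$ in the span. Then $w^\top M_tw=\langle y_t,x-v_t\rangle$, where $x=ww^\top$ on the spectrahedron, and $x=2ab^\top$ for $w=(a,b)$ on the nuclear norm ball. In both cases $x\in S_{t-1}$, so (2) applies.

For (M4), let $X=x_\star$ on the spectrahedron. On the nuclear norm ball, take a singular value decomposition $x_\star=\sum_i s_ia_i^\star b_i^{\star\top}$, where $\sum_is_i=1$, and let $X=\frac12\sum_is_i(a_i^\star,b_i^\star)(a_i^\star,b_i^\star)^\top$. In both cases $X\succeq\sigma\Pi$ for an orthogonal projector $\Pi$ of rank $r$. By (3),
$$\sigma\operatorname{tr}(\Pi M_t\Pi)\le\langle M_t,X\rangle=\langle y_t,x_\star-v_t\rangle\le g_t .$$
The Courant–Fischer theorem gives (M4).

**Eigenvalues within one window.** Fix $t\ge T$ and suppose $h:=h_{t+k}>0$. Put
$$A=\min\{1/\sigma,\ \sqrt{8L/h}\},$$
omitting the first entry if strict complementarity fails. Lemma 1 and $D\le2$ give $A\ge1$.

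Let $t\le s\le t+k$. By (M1), (4) and the choice of $T$,
$$\|M_s-M(y_\star)\|_{\rm op}\le\sqrt{8Lh_s}\le\delta/2 .$$
In particular $Ah\le\delta/2$. The $r$ smallest eigenvalues of $M_s$ are at most $\sqrt{8Lh_s}\le g_s\sqrt{8L/h}$. Together with (M4), they are at most $Ag_s$. The remaining eigenvalues are at least $\delta/2$. Hence, for every vector $e$,
$$e^\top M_se\le Ag_s\|e\|^2+\frac2\delta\|M_se\|^2. \tag{7}$$

**The gradient must move.** Let $\Delta$ be the largest value of $\|M_s-M_{s'}\|_{\rm op}$ for $s,s'\in[t,t+k]$. Put $C=3(36A)^p$. We claim that
$$(k+1)\,C\Delta^2\ge\delta h/24. \tag{8}$$

Suppose not. Let $\Pi_t$ project onto the span of $r$ bottom eigenvectors of $M_t$. Apply Lemma 8 to $\Pi_tw_t,\dots,\Pi_tw_{t+k}$ with $\epsilon=1/(12A)$. We obtain $j\in[t,t+k]$ and
$$w=\sum_{s=t}^{j-1}c_sw_s,\qquad e=w_j-w,$$
such that $\|\Pi_te\|^2\le1/(12A)$ and $1+\sum_sc_s^2\le C$.

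For $i,s\in[t,t+k]$ we have $\|M_iw_s\|=\|(M_i-M_s)w_s\|\le\Delta$. By Cauchy–Schwarz,
$$\|M_ie\|^2\le(k+1)C\Delta^2<\delta h/24 .$$
Taking $i=t$ gives
$$\|e-\Pi_te\|^2\le\frac4{\delta^2}\|M_te\|^2\le\frac h{6\delta}\le\frac1{12A}.$$
So $\|e\|^2\le1/(6A)$ and $\|w\|\ge1-1/\sqrt6>1/2$. In particular $j>t$. Since $M_jw_j=0$, (M3) and (7) yield
$$\frac{g_j}4<g_j\|w\|^2\le w^\top M_jw=e^\top M_je\le\frac{g_j}6+\frac h{12}\le\frac{g_j}4 .$$
This contradiction proves (8).

**Conclusion.** By (M1) and (4), $\Delta^2\le8Lk(h_t-h_{t+k})$. Substituting into (8),
$$h_t-h_{t+k}\ge\frac{\delta\,h_{t+k}}{576\,k(k+1)\,L\,(36A)^p}.$$
Part (a) follows from $A\le1/\sigma$.

For part (b), use $A\le\sqrt{8L/h}$. With $H_i=h_{T+ik}$ and $q=p/2$, we get $H_i-H_{i+1}\ge cH_{i+1}^{1+q}$ for some $c>0$. Assume all $H_i>0$, since otherwise there is nothing to prove. If $H_{i+1}\ge H_i/2$, then $H_{i+1}^{-q}-H_i^{-q}\ge qc\,2^{-1-q}$. Otherwise this difference is at least $(2^q-1)H_0^{-q}$. Thus $H_i^{-q}$ grows at least linearly, and $h_t=O(t^{-2/p})$. ∎

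## B Proof of Theorem 5

Fix $t$. Put $\epsilon=\sqrt{2Lh_t}$ and $\Delta=\sqrt{2Lk(h_t-h_{t+k})}$. By (4), the gradients at times in $[t,t+k]$ lie within $\epsilon$ of $y_\star$ and within $\Delta$ of one another.

For such a time $s$, write $v_s=p_s+n_s$, where $p_s$ is the point of $F$ nearest to $v_s$. The choice of $v_s$ gives $\langle y_s,n_s\rangle\le0$. With (6), this implies $\nu\|n_s\|^2\le\langle y_\star,n_s\rangle\le\epsilon\|n_s\|$. Therefore
$$\|n_s\|\le\epsilon/\nu,\qquad 0\le\langle y_\star,n_s\rangle\le\epsilon^2/\nu .$$

A maximal $\frac16$-separated subset of $F$ in the norm $\|\cdot\|_B$ has at most $(12\alpha+1)^d$ points. So $F$ splits into at most that many cells of $B$-diameter at most $\frac13$. Some cell contains $p_s$ for $q+2$ of the $k+1$ times.

Let $s<j$ be two of these times. By (2) and (5),
$$g_j\le\langle y_j,v_s-v_j\rangle\le\frac{g_j}3+\frac{3\epsilon^2}\nu,\qquad\text{so}\qquad g_j\le\frac{9Lh_t}\nu .$$
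Since $\langle y_s,v_s-v_j\rangle\le0$, we also have
$$g_j\le\langle y_j-y_s,v_s-v_j\rangle\le\frac{g_j+g_s}3+\frac{2\Delta\epsilon}\nu,\qquad\text{so}\qquad g_j\le\frac{g_s}2+\frac{3\Delta\epsilon}\nu .$$
Use the first bound at the second of the $q+2$ times, and the second bound at each of the next $q$. This gives
$$h_{t+k}\le2^{-q}\,\frac{9Lh_t}\nu+\frac{6\Delta\epsilon}\nu\le\frac{h_t}4+\frac{12L}\nu\sqrt{k\,h_t(h_t-h_{t+k})}.$$
Hence either $h_{t+k}\le h_t/2$, or $h_t-h_{t+k}\ge\nu^2h_t/(2304\,kL^2)$. ∎

## C Proof of Theorem 6

Both counterexample sections use the coordinates $x_t=z_t(\xi_t,1)$. Suppose that, for some $\mu_v\ge0$,
$$\xi_{t+1}=\xi_t+\sum_v\mu_vv,\qquad \frac1{z_{t+1}}=\frac1{z_t}+\sum_v\mu_v. \tag{9}$$
Then $x_{t+1}=\frac{z_{t+1}}{z_t}x_t+z_{t+1}\sum_v\mu_v(v,0)$ is a convex combination with positive weight on $x_t$. This yields the following test.

> **(O)** Suppose (9) uses only vertices in the window. If $\langle\nabla f(x_{t+1}),(v,0)-x_{t+1}\rangle\ge0$ for every $v$ in the window, with equality whenever $\mu_v>0$, then $x_{t+1}$ solves the search.

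Indeed, the equalities force $\langle\nabla f(x_{t+1}),x_t-x_{t+1}\rangle=0$.

For $f=\frac12\|u\|^2+z$, the search has a unique solution. At $x=z(\xi,1)$ the LOO minimizes $\langle\xi,\cdot\rangle$ over $P$, and
$$\langle\nabla f(x),(v,0)-x\rangle=z\big(\langle\xi,v\rangle-1-z\|\xi\|^2\big). \tag{10}$$

**The polygon.** Let $n=k-1$, $b_j=1+2j/n$ and $\omega_j=4n\,3^{n-j}$. Let $P$ be the convex hull of
$$p^\pm=(\pm1,-\tfrac12),\qquad q_j^\pm=(0,\omega_j)-(\omega_jb_j-1)p^\pm\quad(1\le j\le n).$$
Define reference points $\zeta_i^\pm=(\pm(1+b_i/2),\,b_i)$ for $0\le i\le n$. Each has norm below $4$. Direct calculation gives
$$\langle\zeta_i^+,p^+\rangle=1,\qquad\langle\zeta_i^+,q_j^+\rangle=1-8\cdot3^{n-j}(j-i),$$
$$\langle\zeta_i^+,p^-\rangle=-1-b_i\in[-4,-2],\qquad\langle\zeta_i^+,q_j^-\rangle>1,$$
and the same with the signs exchanged. So the unique minimizer of $\langle\zeta_i^+,\cdot\rangle$ on $P$ is $q_{i+1}^+$ for $i<n$, and $p^-$ for $i=n$. In particular, all $2k$ points are vertices.

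**The reference cycle.** Let the vertices arrive in the cyclic order
$$p^+,q_1^+,\dots,q_n^+,\ p^-,q_1^-,\dots,q_n^-,$$
leading respectively to $\zeta_0^+,\dots,\zeta_n^+,\zeta_0^-,\dots,\zeta_n^-$. A window of length $k$ never contains both $p^+$ and $p^-$. Up to reflection there are two kinds of step.

- When $p^+$ arrives, $\zeta_0^+-\zeta_n^-=4p^+$. Call $p^+$ active.
- When $q_j^+$ arrives, $p^+$ is still in the window, and $\zeta_j^+-\zeta_{j-1}^+=\frac2n\big(\frac12p^++(0,\frac54)\big)$. This is a strictly positive combination of $p^+$ and $q_j^+$. Call both active.

At the new reference point, active vertices have inner product $1$ and all other window vertices have inner product greater than $1$. Summing the steps around the cycle writes $0$ as a strictly positive combination of all the vertices. Hence $0\in\operatorname{int}P$.

**The true iterates.** Fix a small $\epsilon>0$. Start at $\xi_0=\zeta_n^-$, with $0<z_0\le\epsilon/16$ small enough that $x_0\in\Omega$. We show by induction that $\xi_t$ stays within $5\epsilon$ of its reference point. For small $\epsilon$, the LOO then returns the intended vertex.

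For $\rho\in[1,1+\epsilon]$, let $\xi(\rho)=\xi_t+\sum_v\mu_v(\rho)v$ be the projection of $\xi_t$ onto $\{\xi:\langle\xi,v\rangle=\rho\text{ for all active }v\}$. This map is affine in $(\xi_t,\rho)$, and the cycle has finitely many steps. So for small $\epsilon$, all $\mu_v(\rho)$ lie in a fixed compact subset of $(0,\infty)$, we have $\|\xi(\rho)\|\le4$, and inactive window vertices have inner product greater than $\rho$.

Define $z(\rho)\le z_0$ by (9). The intermediate value theorem gives $\rho\in[1,1+\epsilon]$ with $\rho=1+z(\rho)\|\xi(\rho)\|^2$. By (10) and (O), this point is $x_{t+1}$.

After a $q$-step, $\xi_{t+1}$ is exactly $\rho$ times its reference point, so the error is at most $4\epsilon$. Every $p$-step follows a $q$-step or the start, and it adds at most $\epsilon$ to the error. This closes the induction. By (9), $z_t=\Theta(1/t)$, and so $h_t=\Theta(1/t)$. ∎

## D Proof of Theorem 7

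### D.1 From cycles to objectives

A **$k$-cycle** on $P$ consists of vectors $v_t,U_t,\xi_t\in\mathbb R^d$ and weights $\mu_{t,s}\ge0$ for $t-k<s\le t$. They are indexed by $t\in\mathbb Z$, have a common period $N\ge2$, and satisfy:

- **(C1)** $v_t$ is the unique minimizer of $\langle U_t,\cdot\rangle$ on $P$.
- **(C2)** $\langle U_{t+1},v_s\rangle\ge1$ for $t-k<s\le t$, with equality if $s=t$ or $\mu_{t,s}>0$.
- **(C3)** $\xi_{t+1}=\xi_t+\sum_s\mu_{t,s}v_s$.
- **(C4)** $\langle U_t,\xi_t-\xi_s\rangle\ge\zeta$ whenever $s\not\equiv t\pmod N$, for some $\zeta>0$.

Put $Q=\max_t\|U_t\|$ and $R=\max_t\|\xi_t\|$. For L$k$FW we also need:

- **(C5)** Each of the $k$ best vertices $v$ of $P$ for $U_t$ satisfies $\langle U_{t+1},v\rangle\ge1$.

We use the following extension theorem [ALM18]. If an arbitrary family $(x_i,y_i,f_i)$ satisfies
$$f_j-f_i-\langle y_i,x_j-x_i\rangle\ge\|y_j-y_i\|^2/(2L')\quad\text{for all }i,j,$$
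then some convex $L'$-smooth function on the whole space has value $f_i$ and gradient $y_i$ at each $x_i$.

**Lemma 9.** *Given a $k$-cycle, there is a smooth, strongly convex $f$ with minimizer $0$ on $P\times[0,2]$ and optimal face $P\times\{0\}$, such that LFW has $h_t=\Theta(1/t)$ from some starting point. Near $0$, the function $f$ agrees with one of condition number $O((QR/\zeta)^2)$. Under (C5), L$k$FW has the same iterates.*

*Proof.* Rescale $\xi,\mu,\zeta$ so that $R=1$. Then $\zeta\le2Q$.

*The periodic part.* Take $0<z_0\le\min\{1/\zeta,1/(2Q)\}$, to be decreased below. Define $z_t$ for $t\ge0$ by (9). Each step has positive total weight by (C4), so $z_t=\Theta(1/t)$. With $\psi(z)=z/\zeta+z^2/2$, prescribe
$$x_t=z_t(\xi_t,1),\qquad f_t=\psi(z_t),\qquad y_t=\psi'(z_t)\hat y_t,\qquad \hat y_t=\big(z_tU_t,\ 1-z_t\langle U_t,\xi_t\rangle\big).$$
Add an index $\infty$ with $z_\infty=0$, regarded as congruent to every index. Its data are $x_\infty=0$, $f_\infty=0$ and $y_\infty=(0,1/\zeta)$. Expanding gives
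$$\langle\hat y_i,x_j-x_i\rangle=z_j-z_i+z_iz_j\langle U_i,\xi_j-\xi_i\rangle. \tag{11}$$

Let $\rho_{ij}=|z_i-z_j|$ if $i\equiv j$, and $\rho_{ij}=(z_i^2+z_j^2)^{1/2}$ otherwise. By (11), (C4) and $\psi'\ge1/\zeta$,
$$f_j-f_i-\langle y_i,x_j-x_i\rangle=\tfrac12(z_i-z_j)^2+\psi'(z_i)z_iz_j\langle U_i,\xi_i-\xi_j\rangle\ge\tfrac12\rho_{ij}^2 .$$
Also $\|x_i-x_j\|\le2\rho_{ij}$. For fixed $(U,\xi)$, the prescribed gradient is Lipschitz in $z\in[0,z_0]$ with constant $2+3Q/\zeta\le7Q/\zeta$. Its value at $z=0$ does not depend on $(U,\xi)$. Hence $\|y_i-y_j\|\le10(Q/\zeta)\rho_{ij}$.

Subtract the values and gradients of $\|x\|^2/16$ from the data. The left side of the extension condition is now at least $\rho_{ij}^2/4$, and gradients differ by at most $11(Q/\zeta)\rho_{ij}$. The theorem applies with $L'=242(Q/\zeta)^2$. Adding $\|x\|^2/16$ back gives a $\frac18$-strongly convex interpolant $f$ with condition number $O((Q/\zeta)^2)$. Its gradient at $0$ is $(0,1/\zeta)$, so the minimizer and optimal face are as claimed.

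*Filling the window.* For $i=-1,\dots,-k$ in turn, keep $U_i$ and $v_i$ but redefine
$$\xi_i=\xi_{i+1}-\mu_iv_i,\qquad 1/z_i=1/z_{i+1}-\mu_i .$$
Since $0\in\operatorname{int}P$, (C1) gives $\langle U_i,v_i\rangle<0$. We can therefore choose $\mu_i>0$ so large that $\langle U_i,\xi_j-\xi_i\rangle<0$ for all $j>i$. These choices do not depend on $z_0$.

Define $x_i$ and $\hat y_i$ by the same formulas. For small $z_0$ and every $t\ge-k$, we have $z_t>0$ and $x_t\in\Omega$, and $\hat y_t$ ranks every vertex of $P\times\{0\}$ ahead of every vertex of $P\times\{2\}$.

For $i<0$, (11) gives $\langle\hat y_i,x_j-x_i\rangle\le z_{i+1}-z_i<0$ for all $j>i$, including $j=\infty$. For $i=-1,\dots,-k$ in turn, let $G_i$ be the gradient of the current $f$ at $x_i$, and add to $f$ the smooth convex function
$$\tfrac12\max\{0,\ 1+\langle\Lambda_i\hat y_i-G_i,\ x-x_i\rangle\}^2 .$$
The gradient at $x_i$ becomes $\Lambda_i\hat y_i$. For large $\Lambda_i>0$, the added term vanishes near $0$ and near every later $x_j$.

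*The trajectory.* Now $\nabla f(x_t)$ is a positive multiple of $\hat y_t$ for all $t\ge-k$. Start LFW at $x_{-k}$. By (C1), the LOO at $x_t$ returns $(v_t,0)$. Moreover,
$$\langle\hat y_{t+1},(v,0)-x_{t+1}\rangle=z_{t+1}\big(\langle U_{t+1},v\rangle-1\big).$$
By (C2) and (O), the search returns $x_{t+1}$, which is unique by strong convexity. Under (C5), the extra vertices of L$k$FW pass the same test. The error is $\psi(z_t)=\Theta(1/t)$. ∎

On the cube, (C1) says that each coordinate of $U_t$ is nonzero and opposite in sign to that of $v_t$. It is enough to find $U_t$ up to a positive factor, since we may divide by $\langle U_t,v_{t-1}\rangle$ at the end.

### D.2 Proof of part (a)

**A set system.** Let $q=\lceil1600\ln(k+2)\rceil$. There are $q$-element subsets $T_0,\dots,T_{k+1}$ of a $40q$-element set whose pairwise intersections have size at most $q/20$. To see this, take graphs of independent random maps $[q]\to[40]$. By Hoeffding's inequality, a given pair fails with probability at most $e^{-q/800}$, and a union bound applies.

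**The cycle.** Let $d=80q$, split into two equal blocks. Let $J(a,b)=(b,-a)$, an orthogonal map with $J^2=-I$. Define
$$v_j=(a_j,-\mathbf 1),\quad a_j=\mathbf 1-2\cdot\mathbf 1_{T_j\cup T_{j+1}}\qquad(0\le j<k),$$
$$U_j=(c_j,0),\quad c_j=\mathbf 1_{T_j}+2\cdot\mathbf 1_{T_{j+1}}\qquad(1\le j\le k).$$
Extend by $v_{t+k}=Jv_t$ and $U_{t+k}=JU_t$, so that $N=4k$.

The only nonzero weights are $\mu_{t,t}=\theta^{\,t\bmod k}$, for a small $\theta>0$. Choose $\xi_0$ with $(J-I)\xi_0=\sum_{j=0}^{k-1}\theta^jv_j$, and define $\xi_t$ by (C3). Then $\xi_{t+k}=J\xi_t$. By symmetry, it suffices to check the rows $U_j$ with $1\le j\le k$.

**Condition (C2).** The intersection bound gives
$$0.6q\le\langle U_j,v_{j-1}\rangle\le q,\qquad\langle U_j,v_i\rangle\ge2.4q\quad(0\le i\le j-2).$$
For $-k\le i<0$, the first block of $v_i$ is $\mathbf 1$, so $\langle U_j,v_i\rangle=3q$. Thus $U_j$ is positive on its window and strictly smallest at $v_{j-1}$.

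**Condition (C4).** The vertex $v_j$ equals $-1$ on the support of $U_j$, also when $j=k$. So $\langle U_j,v_j\rangle=-3q$, while $|\langle U_j,v\rangle|\le3q$ for every vertex $v$. There are three cases.

- For $1\le i<j$, we have $\langle U_j,\xi_j-\xi_i\rangle=\sum_{l=i}^{j-1}\theta^l\langle U_j,v_l\rangle>0$.
- For $j<i\le k$, we have $\langle U_j,\xi_j-\xi_i\rangle\ge3q\,\theta^j\big(1-\frac\theta{1-\theta}\big)>0$.
- For $k<i\le4k$, let $\theta\to0$. Then $\xi_i-\xi_j$ tends to $Jv_0$, $Jv_0-v_0$ or $-v_0$. Each limit has negative inner product with $U_j$, because $\langle U_j,Jv_0\rangle=-3q$ and $\langle U_j,v_0\rangle\ge0.6q$.

So (C4) holds for small $\theta$.

**Conditions (C1) and (C5).** The vertices $v_t$ and $v_{t+1}$ agree in at least $38q$ coordinates, and $U_t$ has at most $2q$ nonzero entries. Choose, periodically in $t$, a set $I_t$ of $\ell=\lceil\log_2k\rceil$ coordinates on which $v_t=v_{t+1}$ and $U_t=0$.

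Subtract $\epsilon v_t$ from $U_t$ outside $I_t$, and $\epsilon v_t/(2\ell)$ on $I_t$. For small $\epsilon>0$, the strict comparisons behind (C2) and (C4) persist, and (C1) now holds.

Flipping any subset of $I_t$ raises $\langle U_t,v_t\rangle$ by at most $\epsilon$. Flipping any other coordinate raises it by at least $2\epsilon$. Since $2^\ell\ge k$, each of the $k$ best vertices $v$ differs from $v_t$ only on $I_t$. On those coordinates, $v_t=v_{t+1}$ is opposite in sign to $U_{t+1}$. Hence $\langle U_{t+1},v\rangle\ge\langle U_{t+1},v_t\rangle$, which is (C5) after normalization.

Lemma 9 now applies. Every $x_{t+1}$ lies on the segment $[x_t,(v_t,0)]$, so FW and $k$FW produce the same iterates as well. ∎

### D.3 Proof of part (b)

Let $K=k-1$. Each step will use both the newest and the oldest vertex. Their first blocks cancel, which keeps $\xi_t$ bounded without small weights. We take $d=3m$ and $N=4K$, with $m$ chosen below.

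**The first block.** For odd $n$ with $0<n<K$, put $c_n=\frac2K\cot\frac{\pi n}{2K}>0$. The discrete sine transform of the constant sequence gives
$$\sum_nc_n\sin(\pi nj/K)=1\qquad(0<j<K).$$
The sum $Z=\sum_nc_n$ satisfies $1\le Z=O(\log k)$.

Generate $m$ independent coordinates as follows. Draw $n$ with probability $c_n/Z$, and draw a uniform phase $\phi$. Put
$$a_t=\sin\big(\pi n(t-1)/K+\phi\big),\qquad b_t=\tfrac12\cos(\pi nt/K+\phi).$$
Given $(n,\phi)$, draw independent signs $v'_0,\dots,v'_{K-1}$ with means $b_0,\dots,b_{K-1}$. Extend by $v'_{t+K}=-v'_t$, which is consistent with $b_{t+K}=-b_t$. Set
$$U'_t=a_t-3(v'_t-b_t).$$
Then $|U'_t|\le5.5$ and $U'_tv'_t\le-\frac12$. For $s\not\equiv t\pmod K$,
$$\mathbb E[U'_tv'_s]=\mathbb E[a_tb_s]=\frac1{4Z}\sum_nc_n\sin\frac{\pi n(t-1-s)}K .$$
This equals $0$ for $s=t-1$, and $1/(4Z)$ for $t-K<s\le t-2$. For $s=t-K$, we have $U'_tv'_s\ge\frac12$ with certainty.

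From now on, $U'_t$ and $v'_t$ denote the resulting vectors in $\mathbb R^m$.

**The other two blocks.** Draw independent uniform vectors $\chi_t\in\{\pm1\}^m$ for $t$ modulo $4K$. Let $w_t=(\chi_t,0)$ for even $t$, and $w_t=(0,\chi_t)$ for odd $t$. Put
$$v''_t=w_{t+1}-w_t,\qquad \xi''_t=w_t+w_{t-K},\qquad U''_t=-v''_t+\tfrac12w_{t-K}.$$
Then $v''_t\in\{\pm1\}^{2m}$, and $U''_t$ is opposite in sign to $v''_t$. Also $|\langle U''_t,v''_s\rangle|\le3m$ for all $s$.

**Fixing the randomness.** Let $\beta=1/(50Z)$. Apply Hoeffding's inequality and a union bound over $O(k^2)$ events. For some $m=O(\beta^{-2}\log k)=O(\log^3k)$, there is an outcome in which, for all $t$,
$$|\langle U'_t,v'_{t-1}\rangle|\le\beta m,\qquad\langle U'_t,v'_s\rangle\ge\Big(\frac1{4Z}-\beta\Big)m=11.5\,\beta m\quad(t-K\le s\le t-2),$$
and $|\langle w_s,w_t\rangle|\le m/100$ for $s\not\equiv t\pmod{4K}$.

Now expand
$$\langle U''_t,\xi''_s\rangle=\langle w_t-w_{t+1}+\tfrac12w_{t-K},\ w_s+w_{s-K}\rangle .$$
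For $s\equiv t$, this is at least $1.45m$. For $s\not\equiv t$, at most one of $w_t$ and $w_{t-K}$ appears on the right, so it is at most $1.05m$. Therefore
$$\langle U''_t,\xi''_t-\xi''_s\rangle\ge0.4m\qquad(s\not\equiv t). \tag{12}$$

**The cycle.** Put
$$v_t=(v'_t,v''_t),\qquad\xi_t=(0,\xi''_t),\qquad U_t=(U'_t+\lambda_tv'_{t-1},\ \beta U''_t).$$
Since $\xi_{t+1}-\xi_t=v_t+v_{t-K}$, condition (C3) holds with $\mu_{t,t}=\mu_{t,t-K}=1$.

Choose $\lambda_t$ so that $\langle U_t,v_{t-1}\rangle=\langle U_t,v_{t-1-K}\rangle$. Explicitly,
$$2\big(\langle U'_t,v'_{t-1}\rangle+\lambda_tm\big)=\beta\langle U''_t,v''_{t-1-K}-v''_{t-1}\rangle .$$
Thus $|\lambda_t|\le4\beta<\frac12$. The signs of $U'_t$ are unchanged, so (C1) holds.

The common value of the two inner products is $\frac12\langle U_t,\xi_t-\xi_{t-1}\rangle$, which lies in $[0.2\beta m,\,3\beta m]$. Every other vertex in the window has inner product at least $(11.5-4-3)\beta m>3\beta m$. Dividing $U_t$ by the common value gives (C2).

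After this division, (12) gives (C4) with $\zeta=2/15$. Finally, $R\le2\sqrt m$ and $Q=O(1/(\beta\sqrt m))$, so $QR/\zeta=O(\log k)$. Lemma 9 completes the proof. ∎

## References

- [ALM18] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- [BCFW21] K. Bredies, M. Carioni, S. Fanzon, D. Walter. Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. arXiv:2110.06756.
- [DFU20] L. Ding, J. Fan, M. Udell. $k$FW: A Frank-Wolfe style algorithm with stronger subproblem oracles. arXiv:2006.16142.
- [DFXY20] L. Ding, Y. Fei, Q. Xu, C. Yang. Spectral Frank-Wolfe algorithm: strict complementarity and linear convergence. *ICML*, 2020.
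- [DG23] L. Ding, B. Grimmer. Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates. *SIAM J. Optim.*, 2023.
- [FSSS03] J. Forster, N. Schmitt, H. U. Simon, T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.
- [Gar19] D. Garber. Linear convergence of Frank-Wolfe for rank-one matrix recovery without strong convexity. arXiv:1912.01467.
- [Gar20] D. Garber. Revisiting Frank-Wolfe for polytopes: strict complementarity and sparsity. arXiv:2006.00558.
- [Gar25] D. Garber. A linearly convergent Frank-Wolfe-type method for smooth convex minimization over the spectrahedron. arXiv:2503.01441.
- [Gar26] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
- [HLV85] D. Hearn, S. Lawphongpanich, J. Ventura. Finiteness in restricted simplicial decomposition. *Oper. Res. Lett.*, 1985.
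- [HR00] C. Helmberg, F. Rendl. A spectral bundle method for semidefinite programming. *SIAM J. Optim.*, 2000.
- [HWP26] J. Halbey, K. Welzel, S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
- [Jag13] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- [Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- [NW94] N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.
- [QWZ26] H. Qi, H. Wang, L. Zhang. Rank-adaptive and linearly convergent Frank–Wolfe method over spectrahedron via nonconvex oracle. arXiv:2609.08522.
- [THG17] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- [Wol70] P. Wolfe. Convergence theory in nonlinear programming. In *Integer and Nonlinear Programming*, 1970.
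- [YUTC17] A. Yurtsever, M. Udell, J. Tropp, V. Cevher. Sketchy decisions: convex low-rank matrix optimization with optimal storage. *AISTATS*, 2017.
- [ZGU18] S. Zhou, S. Gupta, M. Udell. Limited memory Kelley's method converges for composite convex and submodular objectives. arXiv:1807.07531.
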